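# THE SHARP CONSTANT FOR LOCAL BREAKDOWN IN STRUCTURED LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

> In a large sparse design, the maximal breakdown point of Mili and Coakley can be as small as $1/n$. It is then natural to ask how much of the fit is lost when breakdown occurs. We count the fitted values that $m$ outliers can send to infinity together. A regression equivariant estimator can hold this count to $2m$ if $m$ is known, or if a bound on the errors of the good data is known. When neither is known, the best constant valid for all designs, responses and $m$ is shown to be exactly 5. One estimator keeps the count below $5m$ for every $m\ge 1$, even with leverage points, and can be tuned to have the maximal breakdown point as well. No smaller constant is possible, even for response outliers in linearized power networks with replicated flow and injection meters. For the expected count of a randomized estimator, the sharp constant is $1+e$.

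*Key words and phrases.* Local breakdown, structured regression, equivariance, exact fit, D-estimators, state estimation, online bidding.

## 1. Introduction

The finite-sample breakdown point of Donoho and Huber (1983) records how many outliers are needed to make an estimate unbounded. Consider the model

$$\mathbf y=\mathbf X\boldsymbol\theta+\boldsymbol\epsilon, \tag{1.1}$$

where $\mathbf X$ is an $n\times p$ matrix of rank $p$ with rows $\mathbf x_i^t$. An estimator $T$ is regression equivariant if adding $\mathbf X\mathbf v$ to $\mathbf y$ adds $\mathbf v$ to $T$. Rousseeuw (1984) found the largest breakdown point of such estimators for designs in general position. Mili and Coakley (1996) treated structured designs, whose rows satisfy linear dependencies. If $M$ is the largest number of rows in a proper subspace of $\mathbb R^p$, their maximum is

$$\varepsilon^*_{\max,n}=[(n-M+1)/2]/n, \tag{1.2}$$

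where $[\cdot]$ is the integer part. Least trimmed squares (LTS) reaches it when its quantile index $h$ is chosen according to $M$. See also Müller (1995) and Mizera and Müller (1999).

The bound (1.2) is decided by the weakest spot of the design. If one state variable of a large power network enters only two measurements, the bound is $1/n$, and least squares attains it. Yet it matters whether an outlier spoils two fitted values or all of them. Mili and Coakley close their paper by proposing the study of local breakdown.

Earlier work has mostly considered a specified part of the model. Mili, Cheniae and Rousseeuw (1994) and Ruckstuhl (1995, 1997) introduced local and partial breakdown points, and Müller (1995) treated a given linear aspect of $\boldsymbol\theta$. For noiseless data and a given bound on the number of outliers, Halder, Reiffers-Masson, Aïssa-El-Bey and Thoppe (2025) identified the linear functions that can always be recovered. They also showed that minimizing the number of nonzero residuals recovers them. Our question is different. Even when every fitted value is vulnerable, how many can fail *at the same time*?

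We call this number the damage done by $m$ outliers. For noiseless data, the argument of Halder et al. bounds it by $2m$ for all $m$ at once. One might expect the same with noise, since Mili and Coakley found the same maximum for the exact fit point as for the breakdown point. This is false. For every $c<5$ we construct a design at which each regression equivariant estimator suffers damage greater than $cm$, for some response vector and some $m$. We also construct an estimator whose damage is always less than $5m$. More precisely, for any finite list of sufficiently large outlier counts, we determine which damage bounds can hold together at all designs, up to an additive term depending only on the length of the list.

The constants come from the online bidding problem. Chrobak, Kenyon, Noga and Young (2008) solved that problem and proved it equivalent to an incremental facility location problem. We use their constants, as well as their ideas of uniting optimal solutions of geometrically growing sizes and of reading bids off nested sets. The new step is to show that equivariance forces every estimator to follow a bidding strategy. In a related vein, Jain, Orlitsky and Ravindrakumar (2022) observed that a robust mean estimator cannot adapt its error rate to both an unknown scale and an unknown contamination level. They did not study breakdown.

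Section 2 defines the damage and gives two examples. Section 3 proves the lower bounds, first for general designs and then for power networks. Section 4 introduces layered estimators. Section 5 gives the matching upper bounds and an extension to other linear functions. Section 6 discusses what remains open.

## 2. Damage in structured regression

Let $\mathscr Z=(\mathbf X,\mathbf y)$ be the uncontaminated sample, and put

$$N_K(\boldsymbol\theta;\mathscr Z)=\#\{i:\ |y_i-\mathbf x_i^t\boldsymbol\theta|>K\}.$$

**DEFINITION 2.1.** The *damage* done to $T$ at $\mathscr Z$ by $m$ outliers is

$$\Delta(m;T,\mathscr Z)=\lim_{K\to\infty}\ \sup_{\mathscr Z^*}\ N_K\big(T(\mathscr Z^*);\mathscr Z\big), \tag{2.1}$$

where $\mathscr Z^*$ ranges over the samples obtained by replacing at most $m$ observations of $\mathscr Z$. We write $\Delta^y$ when only responses may be replaced. The maxima over $\mathbf y$ are denoted by $\Delta(m;T,\mathbf X)$ and $\Delta^y(m;T,\mathbf X)$.

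Thus $\Delta$ is the largest number of fitted values, at the original design points, that can diverge along one sequence of contaminated samples. The supremum in (2.1) is a nonincreasing integer function of $K$, so it equals its limit for large $K$. Any $M+1$ rows span $\mathbb R^p$. Hence, with $\varepsilon_n^*$ denoting the breakdown point,

$$m/n<\varepsilon_n^*(T,\mathscr Z)\iff \Delta(m;T,\mathscr Z)=0\iff \Delta(m;T,\mathscr Z)<n-M. \tag{2.2}$$

The breakdown point is therefore the place where the damage curve leaves zero. Clearly $\Delta^y\le\Delta$. We prove lower bounds for $\Delta^y$ and matching upper bounds for $\Delta$.

A *randomized* equivariant estimator is a measurable family $T_\omega$ of regression equivariant estimators, with $\omega$ drawn independently of the contaminated sample. Its damage is defined by (2.1) with $N_K$ replaced by its expectation. Estimators are nonrandomized unless we say otherwise.

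**EXAMPLE 1 (Known error bound).** Suppose that some fit has all absolute residuals at $\mathscr Z$ at most $s$, where $s$ is known. The case $s=0$ is that of exact fit. Let $T$ minimize the number of absolute residuals exceeding $s$. At $\mathscr Z^*$ this minimum is at most $m$. At least $n-2m$ unaltered observations are therefore fitted to within $s$, and $\Delta\le 2m$ for every $m$.

Theorem 5.1 gives the same bound when $m$ is known and $s$ is not. In that case the factor 2 is best possible, as (1.2) shows for the location model with $n=2m$.

**EXAMPLE 2 (Least trimmed squares).** Take a one-way layout with two groups of sizes $g\ge4$ and $g^2$, so that $M=g^2$.

Suppose first that $h>M$. Start from zero responses and move $g$ responses of the large group to $t\to\infty$. Every $h$-subset contains an outlier, so the LTS fit for that group is at least $t/g^2$. Thus $g$ outliers ruin $g^2$ fitted values.

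Suppose next that $3\le h\le M$. Give the large group the responses $1,\dots,g^2$, and space those of the small group very widely. Move two responses of the small group to $t\to\infty$. The best $h$-subset consists of these two and $h-2$ points of the large group, so two outliers ruin $g$ fitted values.

Whatever $h\ge3$ is used, the ratio $\Delta^y/m$ can thus reach $g/2$, which is of order $\sqrt n$.

Several trimming levels must therefore be combined. The following definition accounts for their cost.

**DEFINITION 2.2.** A *schedule* is a sequence $\mathbf b$ of numbers $0<b_1<\dots<b_J$. For $0<m\le b_J$, its *cost* is

$$C_{\mathbf b}(m)=b_1+\dots+b_j,\qquad\text{where } j \text{ is the first index with } b_j\ge m.$$

This is the total paid by a bidder who raises the bid until it reaches an unknown threshold $m$. The next result is due to Chrobak, Kenyon, Noga and Young (2008), who describe part (i) as folklore. It is Theorem 4(b) in the extended abstract of their paper.

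**LEMMA 2.1.** *Let $\mathscr B_k$ be the set of integer schedules ending in $k$.*

(i) *For every $c<4$ there is a $k$ such that each $\mathbf b\in\mathscr B_k$ has $C_{\mathbf b}(j)>cj$ for some $j\in\{1,\dots,k\}$.*

(ii) *For every $c<e$ there is a $k$ such that each random element $\mathbf b$ of $\mathscr B_k$ has $\mathrm E\,C_{\mathbf b}(j)>cj$ for some $j\in\{1,\dots,k\}$.*

## 3. Lower bounds for the damage

In this section the design is never contaminated, and we write $T(\mathbf y)$ for $T(\mathbf X,\mathbf y)$. Nothing is assumed of $T$ beyond regression equivariance.

### 3.1. Designs with a conservation law

Fix integers $k\ge1$ and $R\ge3$. A *label* is a pair $\alpha=(j,a)$ with $1\le j\le k$ and $1\le a\le R$. Its *level* is $\ell(\alpha)=j$.

Let $U_1\subset\dots\subset U_k$ be finite-dimensional spaces of functions. The parameter is a family $(f_\alpha)$ satisfying

$$f_\alpha\in U_{\ell(\alpha)},\qquad \sum_\alpha f_\alpha=0. \tag{3.1}$$

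There is one block of observations for each label. Block $\alpha$ measures $f_\alpha$ at prescribed points, which suffice to determine it. One may think of the $f_\alpha$ as flows into a junction.

For $f\in U_{\ell(\alpha)}$, let $f^{[\alpha]}\in\mathbb R^n$ list the values of $f$ on block $\alpha$ and vanish on the other blocks. Put $\gamma=(k,1)$. Given $g_j\in U_j$ and numbers $\tau_j>0$, define

$$u_j=\sum_{l\le j}\tau_lg_l,\qquad \mathbf y^{(j)}=(u_k-u_j)^{[\gamma]},\qquad \mathbf y^\alpha=\mathbf y^{(j)}+u_j^{[\alpha]}\quad\text{for }\ell(\alpha)=j. \tag{3.2}$$

The vector $\mathbf y^{(j)}$ will serve as a clean sample, and $\mathbf y^\alpha$ arises from it by contaminating block $\alpha$. Note that $\mathbf y^{(j)}$ depends only on $\tau_{j+1},\dots,\tau_k$.

**LEMMA 3.1.** *Let $T$ be regression equivariant. There are functions $r_\beta\in U_{\ell(\beta)}$ with $\sum_\beta r_\beta=u_k$ and the following property. For every $j$ and every $\alpha$ of level $j$, the vector $\mathbf y^{(j)}-\mathbf XT(\mathbf y^\alpha)$ is given by $r_\beta$ on each block $\beta\ne\alpha$, and by $r_\alpha-u_j$ on block $\alpha$.*

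PROOF. Let $(\hat f_\beta)$ be the estimate at $\mathbf y^0=u_k^{[\gamma]}$. Put $r_\gamma=u_k-\hat f_\gamma$, and put $r_\beta=-\hat f_\beta$ for $\beta\ne\gamma$. These functions give the residuals at $\mathbf y^0$, and their sum is $u_k$.

By (3.1), the vector $\mathbf y^\alpha-\mathbf y^0=u_j^{[\alpha]}-u_j^{[\gamma]}$ lies in the column space of $\mathbf X$. Equivariance implies that $T$ has the same residuals at $\mathbf y^\alpha$ as at $\mathbf y^0$. Subtracting $u_j^{[\alpha]}$ from them gives the assertion. □

The second lemma extracts a schedule from the blocks that have large residuals. We write $\triangle$ for symmetric difference.

**LEMMA 3.2.** *Give each label of level $j$ the weight $n_j$, where $0<n_1<\dots<n_k$. Let $F_1\subseteq\dots\subseteq F_k$ be sets of labels such that $F_j$ contains a label of level at least $j$. Then there is a schedule $\mathbf b$, with terms among the $n_j$ and ending in $n_k$, that has the following property. For each $j$, and for all but at most two labels $\alpha$ of level $j$, the set $F_j\triangle\{\alpha\}$ has a subset of at most $k+1$ labels whose total weight is $n_j+C_{\mathbf b}(n_j)$.*

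PROOF. Put $\ell_0=0$. As long as $\ell_{s-1}<k$, let $\beta_s$ be the first label in $F_{\ell_{s-1}+1}$ whose level $\ell_s$ exceeds $\ell_{s-1}$. Set $b_s=n_{\ell_s}$.

Fix $j$, and let $s$ be the first index with $\ell_s\ge j$. Since $\ell_{s-1}+1\le j$, the set $P=\{\beta_1,\dots,\beta_s\}$ is contained in $F_j$. Its weight is $C_{\mathbf b}(n_j)$, and it has at most one label of each level.

Suppose that $F_j\setminus P$ contains a label $\beta$ of level $j$. Then $P\cup\{\beta\}$ is the required subset for every $\alpha$ of level $j$ outside it. If there is no such $\beta$, then each $\alpha\notin P$ of level $j$ lies outside $F_j$, and $P\cup\{\alpha\}$ is the required subset. □

### 3.2. The lower bound for general designs

**THEOREM 3.1.** *Let $k\le n_1<\dots<n_k$ be integers. There is an integer design $\mathbf X$ with $n=3\sum_j n_j$ nonzero rows and rank $p=k(3k+1)/2$ for which the following holds. For every regression equivariant $T$ there is a schedule $\mathbf b$, with terms among the $n_j$ and ending in $n_k$, such that*

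$$\Delta^y(n_j;T,\mathbf X)\ \ge\ n_j+C_{\mathbf b}(n_j)-k^2,\qquad j=1,\dots,k. \tag{3.3}$$

PROOF. Take $R=3$. Let $U_j$ consist of the polynomials of degree less than $j$, and let $g_j(t)=t^{j-1}$. A block of level $j$ is observed at $t=1,\dots,n_j$. Using the coefficients of the $f_\alpha$, $\alpha\ne\gamma$, as coordinates gives a design of the stated form.

Let $\|f\|$ be the largest absolute coefficient of $f$. By Lagrange interpolation there is a positive integer $\kappa$ such that $\|f\|\le\kappa K$ whenever $f\in U_k$ satisfies $|f|\le K$ at $k$ points of $\{1,\dots,n_k\}$. Consequently,

$$\|f\|>\kappa K\quad\Longrightarrow\quad |f|>K\ \text{ at all but at most }k-1\text{ points of any block.} \tag{3.4}$$

We choose the $\tau_j$ in the order $j=k,\dots,1$, starting with $K_{k+1}=1$. When $\tau_{j+1},\dots,\tau_k$ have been chosen, the sample $\mathscr Z_j=(\mathbf X,\mathbf y^{(j)})$ is determined. Take an integer $K_j\ge K_{j+1}$ at which the limit defining $\Delta^y(n_j;T,\mathscr Z_j)$ has been reached, and put $\tau_j=(3k+1)\kappa K_j$. Whatever the later choices are,

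$$N_{K_j}\big(T(\mathbf y^\alpha);\mathscr Z_j\big)\le\Delta^y(n_j;T,\mathscr Z_j)\qquad\text{for }\ell(\alpha)=j. \tag{3.5}$$

With all the $\tau_j$ fixed, take the $r_\beta$ of Lemma 3.1 and define

$$F_j=\{\beta:\ \|r_\beta\|>\kappa K_j\}.$$

These sets increase with $j$. The coefficients of $t^{j-1}$ in the $r_\beta$ add up to $\tau_j>3k\kappa K_j$. There are $3k$ labels, and those of level below $j$ contribute nothing. Hence $F_j$ contains a label of level at least $j$, and Lemma 3.2 supplies a schedule $\mathbf b$.

Fix $j$. Since $R=3$, some $\alpha$ of level $j$ satisfies the conclusion of Lemma 3.2. If $\alpha\notin F_j$, then

$$\|r_\alpha-u_j\|\ge\tau_j-\kappa K_j>\kappa K_j.$$

By Lemma 3.1, it follows that on every block in $F_j\triangle\{\alpha\}$ the vector $\mathbf y^{(j)}-\mathbf XT(\mathbf y^\alpha)$ is a polynomial of norm greater than $\kappa K_j$. Apply (3.4) to the subset given by Lemma 3.2. The left side of (3.5) is then at least $n_j+C_{\mathbf b}(n_j)-(k+1)(k-1)$. □

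For instance, $n_1=50$ and $n_2=80$ give a design with 7 parameters and 390 observations. For any regression equivariant estimator, either 50 outliers can ruin at least 126 fitted values, or 80 outliers can ruin at least 206.

**THEOREM 3.2.** *For every $c<5$ there are designs $\mathbf X$, with $p$ depending only on $c$ and with $n$ arbitrarily large, such that every regression equivariant $T$ has $\Delta^y(m;T,\mathbf X)>cm$ for some $m\ge1$.*

PROOF. Choose $c'$ with $c-1<c'<4$, and take $k$ from Lemma 2.1(i) for $c'$. Apply Theorem 3.1 with $n_j=jN$, where $N\ge k$ and $(1+c'-c)N>k^2$. The resulting schedule, divided by $N$, belongs to $\mathscr B_k$. For some $j$, the right side of (3.3) therefore exceeds $(1+c')jN-k^2>cjN$. □

**REMARK 3.1.** The bound cannot be avoided by discarding a null set of responses. The clean vectors $\mathbf y^{(j)}$ above have integer entries. Apply the proof to the equivariant estimator $\mathbf y\mapsto T(\mathbf y+\mathbf z)$, whose damage at $\mathbf y$ equals that of $T$ at $\mathbf y+\mathbf z$. It shows that each coset $\mathbf z+\mathbb Z^n$ contains a response at which $\Delta^y>cm$ for some $m$. Countably many translates of the set of such responses thus cover $\mathbb R^n$.

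### 3.3. Power networks

We use the linearized model with identical lines from Example 2 of Mili and Coakley (1996). Each node $u$ has a phase angle $\phi_u$, and the angle of a reference node is zero. A flow meter on the line $uv$ measures $\phi_u-\phi_v$. An injection meter at $u$ measures the sum of $\phi_u-\phi_v$ over the neighbors $v$ of $u$. A line or node may carry several meters or none.

**THEOREM 3.3.** *For every $c<5$ there is such a network, whose design $\mathbf X'$ has full column rank and at most four nonzero entries per row, for which every regression equivariant $T'$ has $\Delta^y(m;T',\mathbf X')>cm$ for some $m\ge1$.*

PROOF. Take the integer design $\mathbf X$ of Theorem 3.2, and let $H$ be its largest absolute entry. Begin with one node for each point of the grid $\Lambda=\{-H,\dots,H\}^p$, with reference node $\mathbf 0$. For each $i$, put a flow meter on a line from node $\mathbf x_i$ to $\mathbf 0$. Call these $n$ meters *primary*.

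Whenever distinct points $u,v,w\in\Lambda$ satisfy $u+v=2w$, add a new node $z$ joined to $u$, $v$ and $w$. Put $n+1$ flow meters on $zw$ and $n+1$ injection meters at $z$. Call these meters *auxiliary*. They read zero exactly when

$$\phi_z=\phi_w\qquad\text{and}\qquad\phi_u+\phi_v=2\phi_w. \tag{3.6}$$

A function on $\Lambda$ satisfying all the midpoint identities in (3.6) is affine in each coordinate, and so agrees with a multiaffine polynomial. The identities along the diagonal of each pair of coordinates make all mixed second derivatives of this polynomial vanish. Since $\phi_{\mathbf 0}=0$, the function has the form $\phi_u=u^t\boldsymbol\theta$.

The states with zero auxiliary readings therefore form the range of an injective linear map $\iota$ on $\mathbb R^p$, and $\mathbf X'\iota\boldsymbol\theta=(\mathbf X\boldsymbol\theta,\mathbf 0)$. In particular, $\mathbf X'$ has full column rank.

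Let $\pi$ be a linear left inverse of $\iota$. Then $T(\mathbf y)=\pi T'((\mathbf y,\mathbf 0))$ is regression equivariant for $\mathbf X$. By Theorem 3.2 it suffices to prove

$$\Delta^y(m;T,\mathbf X)\le\Delta^y(m;T',\mathbf X'). \tag{3.7}$$

We may assume that the right side is at most $n$. Fix $\mathbf y$. Each auxiliary row occurs at least $n+1$ times, so all auxiliary fitted values of $T'$ stay bounded as $m$ entries of $\mathbf y$ are replaced. The linear map $\phi\mapsto\phi-\iota\pi\phi$ vanishes when the auxiliary readings do, so it is a linear function of those readings. Hence $T'-\iota T$ stays bounded. The fitted values of $T$ thus differ by a bounded amount from the primary fitted values of $T'$, which proves (3.7). □

Even flow meters alone rule out the factor 2, and randomization does not restore it.

**THEOREM 3.4.** *For every $c<1+e$ there is a network with flow meters only, whose design $\mathbf X$ has full column rank, for which every regression equivariant estimator, randomized or not, has $\Delta^y(m;T,\mathbf X)>cm$ for some $m\ge1$.*

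PROOF. Choose $c'<e$ with $1+c'>c$, and take $k$ from Lemma 2.1(ii) for $c'$. Choose $R\ge3$ so that $(1-2/R)(1+c')>c$. Let $L$ be a large integer.

In (3.1), let $U_j$ consist of the functions of a word $\lambda\in\{1,\dots,L\}^k$ that depend only on its first $j$ letters. Put $g_j(\lambda)=\lambda_j$. A block of level $j$ has $j$ observations at each word, and so has size $jL^k$.

This is a flow design. Take the complete $L$-ary tree of depth $k$, replace each edge by a path of $R$ lines, and merge the root and all leaves into the reference node. Each word determines a cycle through the reference node. Let $f_{(j,a)}(\lambda)$ be the flow on the $a$th line at depth $j$ of that cycle. Such flows come from a unique set of phase angles exactly when they add up to zero on each of these cycles, which is condition (3.1).

Choose the $\tau_j$ backward as before, with $\mathscr Z_j=(\mathbf X,\mathbf y^{(j)})$ and $K_{k+1}=1$. Take $K_j\ge K_{j+1}$ so large that

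$$\mathrm E\,N_{K_j}\big(T(\mathbf y^*);\mathscr Z_j\big)\le\Delta^y(jL^k;T,\mathbf X)+1 \tag{3.8}$$

for every $\mathbf y^*$ that differs from $\mathbf y^{(j)}$ in at most $jL^k$ entries. Put $\tau_j=(2Rk+1)K_j$. These choices are not random.

Fix a realization of $T$, take the $r_\beta$ of Lemma 3.1, and define the increasing sets

$$F_j(\lambda)=\{\beta:\ |r_\beta(\lambda)|>K_j\}.$$

Give each label of level $j$ the weight $j$. Since $u_j(\lambda)\ge\tau_j>2K_j$, Lemma 3.1 yields

$$N_{K_j}\big(T(\mathbf y^\alpha);\mathscr Z_j\big)\ \ge\ \sum_\lambda\operatorname{weight}\big(F_j(\lambda)\triangle\{\alpha\}\big)\qquad\text{for }\ell(\alpha)=j. \tag{3.9}$$

If two distinct words $\lambda$ and $\lambda'$ differ only in the $j$th letter, then

$$\sum_{\ell(\beta)\ge j}\big\{r_\beta(\lambda)-r_\beta(\lambda')\big\}=\tau_j(\lambda_j-\lambda_j').$$

The right side exceeds $2RkK_j$ in absolute value. At least one of $F_j(\lambda)$ and $F_j(\lambda')$ therefore contains a label of level at least $j$. Thus, for each $j$, at most a fraction $1/L$ of the words lack such a label. The hypothesis of Lemma 3.2 consequently fails for at most a fraction $k/L$ of the words.

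Let $\mathbf b(\lambda)$ be the schedule of Lemma 3.2 when its hypothesis holds. For the other words use the one-term schedule $(k)$, for which $j+C_{\mathbf b}(j)\le2k$. Drawing $\lambda$ uniformly, independently of $T$, gives a random element $\mathbf b$ of $\mathscr B_k$. Average (3.9) over the $R$ labels of level $j$, take expectations and use (3.8). For every $j$ we obtain

$$\frac{\Delta^y(jL^k;T,\mathbf X)+1}{L^k}\ \ge\ \Big(1-\frac2R\Big)\big(j+\mathrm E\,C_{\mathbf b}(j)\big)-\frac{2k^2}{L}.$$

By Lemma 2.1(ii), some $j$ has $\mathrm E\,C_{\mathbf b}(j)>c'j$. The assertion follows with $m=jL^k$ once $L$ exceeds a bound that depends only on $c$, $c'$, $k$ and $R$. □

## 4. Layered estimators

### 4.1. Definition

Let $A\subseteq\{1,\dots,n\}$. A *basis* of $A$ is a maximal subset whose rows are linearly independent. Some $\boldsymbol\theta$ fits the observations of a given basis exactly, and all such $\boldsymbol\theta$ have the same residuals on $A$. Let $Q(A;\mathscr Z)$ be the largest of these absolute residuals, taken over all observations in $A$ and all bases of $A$. Put $Q(\varnothing;\mathscr Z)=0$.

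The number $Q(A;\mathscr Z)$ depends only on the observations in $A$. Since a basis of a subset of $A$ extends to a basis of $A$,

$$A'\subseteq A\quad\Longrightarrow\quad Q(A';\mathscr Z)\le Q(A;\mathscr Z). \tag{4.1}$$

**DEFINITION 4.1.** The *layered estimator* $T_{\mathbf b}$ with schedule $\mathbf b$ is computed from the observed sample as follows.

L1. For each $j$, let $A_j$ minimize $Q$ among the sets that omit at most $b_j$ observations.

L2. Put $G_0=\{1,\dots,n\}$ and $G_j=A_1\cap\dots\cap A_j$.

L3. Choose a basis of $G_J$, and extend it successively to bases of $G_{J-1},\dots,G_0$.

L4. Fit the observations of the final basis exactly.

All choices of subsets follow a fixed ordering. If contamination has made the design rank deficient, take the solution of least norm in L4.

The most trusted observations are fitted first. Each further layer determines only the directions that are still free. The same principle underlies the layered least squares step of Vavasis and Ye (1996) in linear programming.

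### 4.2. Equivariance

Adding $\mathbf X\mathbf v$ to the responses, or applying a nonsingular linear map to the carriers, changes neither the bases nor $Q$. Multiplying the responses by $a\ne0$ multiplies $Q$ by $|a|$. In each case the final basis is unchanged. Hence $T_{\mathbf b}$ is regression, affine and scale equivariant at all designs of rank $p$.

## 5. Damage bounds of layered estimators and D-estimators

### 5.1. Damage of a layered estimator

Both carriers and responses may now be contaminated.

**THEOREM 5.1.** *For every sample $\mathscr Z$, every schedule $\mathbf b$ and $1\le m\le b_J$,*

$$\Delta(m;T_{\mathbf b},\mathscr Z)\le m+C_{\mathbf b}(m). \tag{5.1}$$

*In fact, this bound holds for the supremum in* (2.1) *as soon as $K\ge Q(\{1,\dots,n\};\mathscr Z)$.*

PROOF. Let $S$ index the replaced observations, and let $j$ be the first index with $b_j\ge m$. Apply Definition 4.1 to $\mathscr Z^*$. The complement $S^c$ is a candidate for $A_j$, so (4.1) gives

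$$Q(G_j;\mathscr Z^*)\le Q(A_j;\mathscr Z^*)\le Q(S^c;\mathscr Z^*)=Q(S^c;\mathscr Z)\le K.$$

The final basis contains a basis of $G_j$. All absolute residuals on $G_j$ are therefore at most $K$. On $G_j\setminus S$ they are residuals of original observations, and this set omits at most $m+b_1+\dots+b_j$ indices. □

Compare (5.1) with (3.3). At the design of Theorem 3.1, every regression equivariant estimator is matched by a layered one, to within $k^2$, at all of $n_1,\dots,n_k$ simultaneously. In this sense schedules describe the whole trade-off between different numbers of outliers.

**THEOREM 5.2.** *Continue each of the following schedules until it reaches or exceeds $n$. The bounds hold for all $1\le m\le n$.*

(i) *If $b_j=2^{j-1}$, then $\Delta(m;T_{\mathbf b},\mathscr Z)<5m$ at every sample.*

(ii) *Let $m_0=[(n-M-1)/2]$, where $M$ belongs to the uncontaminated design, and let $b_j=2^{j-1}\max(1,m_0)$. At every sample with this design, $T_{\mathbf b}$ has the maximal breakdown point* (1.2) *and $\Delta(m;T_{\mathbf b},\mathscr Z)<5m$.*

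(iii) *If $b_j=e^{j-1+\xi}$ with $\xi$ uniform on $[0,1)$, the resulting randomized estimator has $\Delta(m;T_{\mathbf b},\mathscr Z)\le(1+e)m$ at every sample.*

PROOF. For a doubling schedule and $b_{j-1}<m\le b_j$, we have $C_{\mathbf b}(m)<2b_j=4b_{j-1}<4m$. If $m=b_1=1$, the cost is 1. This proves (i), and it proves the damage bound in (ii) for $m>m_0$.

For $1\le m\le m_0$, (5.1) gives $\Delta\le2m_0<n-M$. Hence $\Delta=0$ by (2.2). The breakdown point is thus at least $(m_0+1)/n$, which is the maximum (1.2).

Part (iii) uses the standard randomized bidding rule. The first term that reaches $m$ is distributed as $me^\xi$ and has mean $(e-1)m$. The cost is less than $e/(e-1)$ times that term, so $\mathrm E\,C_{\mathbf b}(m)\le em$. The threshold $K$ in Theorem 5.1 does not depend on the schedule, so we may take expectations there. □

By Theorems 3.2 and 3.4, neither 5 nor $1+e$ can be lowered. The sharp constants are the same whether or not the carriers can be contaminated.

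### 5.2. Damage of a D-estimator

The D-estimators of Mili and Coakley minimize a nonnegative, nondecreasing function of the ordered absolute residuals $|r|_{(1)}\le\dots\le|r|_{(h)}$ that is strictly increasing and unbounded in the last one. Although LTS fails in Example 2, this class contains a member with the optimal constant for response outliers.

For an integer schedule, put $B_0=0$ and $B_j=b_1+\dots+b_j$. Define

$$D(\boldsymbol\theta)=\prod_{j\ge0:\ B_j<n}\big(1+|r|_{(n-B_j)}\big). \tag{5.2}$$

This is a D-objective function with $h=n$. It is continuous and tends to infinity with $\|\boldsymbol\theta\|$, so it has a minimizer. An equivariant choice is obtained by applying a fixed selection rule to the least squares residuals and adding back the least squares estimate.

**THEOREM 5.3.** *Every minimizer $T$ of* (5.2) *satisfies $\Delta^y(m;T,\mathscr Z)\le m+C_{\mathbf b}(m)$ at every sample, for $1\le m\le b_J$.*

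PROOF. Let $j$ be the first index with $b_j\ge m$. We may assume that $B_j<n$. Write $\rho_l(\boldsymbol\theta)=|r|_{(n-B_l)}$ for the residuals at $\mathscr Z^*$. Put $\hat{\boldsymbol\theta}=T(\mathscr Z^*)$, $s=\rho_{j-1}(\hat{\boldsymbol\theta})$ and $Y=\max_i|y_i|$, where the $y_i$ are the clean responses.

Let $G$ be the set of unaltered observations whose absolute residuals at $\hat{\boldsymbol\theta}$ are at most $s$. It omits at most $B_{j-1}+m\le B_j$ indices. Let $\mathbf v$ be the orthogonal projection of $\hat{\boldsymbol\theta}$ on the span of $\{\mathbf x_i:i\in G\}$. On $G$ we have $|\mathbf x_i^t\mathbf v|=|\mathbf x_i^t\hat{\boldsymbol\theta}|\le s+Y$. There are finitely many possible sets $G$, so

$$\max_{1\le i\le n}|\mathbf x_i^t\mathbf v|\le\kappa(s+Y)$$

for a constant $\kappa$ depending only on $\mathbf X$.

The competitor $\boldsymbol\theta'=\hat{\boldsymbol\theta}-\mathbf v$ has residuals $y_i$ on $G$. Hence $\rho_l(\boldsymbol\theta')\le Y$ for $l\ge j$. For $l<j$ we have $s\le\rho_l(\hat{\boldsymbol\theta})$. With $W=(1+\kappa)(1+Y)$, this gives

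$$1+\rho_l(\boldsymbol\theta')\le1+\rho_l(\hat{\boldsymbol\theta})+\kappa(s+Y)\le W\{1+\rho_l(\hat{\boldsymbol\theta})\}.$$

Insert these bounds in $D(\hat{\boldsymbol\theta})\le D(\boldsymbol\theta')$ and cancel the factors with $l<j$. As (5.2) has at most $n$ factors, we obtain $\rho_j(\hat{\boldsymbol\theta})\le W^n$. Thus $N_K(\hat{\boldsymbol\theta};\mathscr Z)\le m+B_j$ for $K=W^n$, a threshold that does not depend on the outliers. □

### 5.3. Other linear functions

One may prefer to count ruined state variables, or to compare with the best result possible at the design in hand. Fix $\mathbf X$ and vectors $\mathbf a_1,\dots,\mathbf a_q\in\mathbb R^p$. Define $\Delta^y_{\mathbf a}(m;T,\mathbf X)$ as before, with $N_K$ replaced by $\#\{i:|\mathbf a_i^t\boldsymbol\theta|>K\}$. Let $s(m)$ be its minimum over all regression equivariant estimators, which may be tailored to $m$.

**THEOREM 5.4.** *For every $\mathbf X$ and $\mathbf a_1,\dots,\mathbf a_q$, some regression equivariant $T$ satisfies $\Delta^y_{\mathbf a}(m;T,\mathbf X)\le8s(m)$ for all $m$. This statement becomes false if 8 is replaced by a number below $5/2$.*

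PROOF. Put $s_j=2^j-1$, and let $m_j$ be the largest $m\in\{0,\dots,n\}$ with $s(m)\le s_j$. Choose $J$ with $m_J=n$. For $0\le j\le J$, let $T_j$ attain $s(m_j)$.

For $0\le j<J$, put $\mathbf v_j=T_{j+1}-T_j$. Discard the $\min(q,s_j+s_{j+1})$ indices with the largest values of $|\mathbf a_i^t\mathbf v_j|$, breaking ties by index. Let $\mathbf w_j$ be the orthogonal projection of $\mathbf v_j$ on the span of the remaining $\mathbf a_i$. The $\mathbf v_j$ are regression invariant, so $T=T_0+\sum_j\mathbf w_j$ is regression equivariant.

Given $m$, let $j$ be the first index with $m\le m_j$. Then

$$T=T_j-\sum_{l<j}(\mathbf v_l-\mathbf w_l)+\sum_{l\ge j}\mathbf w_l.$$

Fix a clean sample. For large $K$ and $l\ge j$, at most $s_l+s_{l+1}$ of the values $|\mathbf a_i^t\mathbf v_l|$ exceed $2K$, whichever $m$ responses are replaced. Those indices are discarded, so $\mathbf w_l$ stays bounded. For $l<j$, the value $\mathbf a_i^t(\mathbf v_l-\mathbf w_l)$ vanishes except at the discarded indices. Therefore

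$$\Delta^y_{\mathbf a}(m;T,\mathbf X)\le s_j+\sum_{l<j}(s_l+s_{l+1})=2(s_1+\dots+s_j).$$

This is zero if $j=0$. Otherwise it is less than $2^{j+2}$, while $s(m)\ge2^{j-1}$ because $m>m_{j-1}$.

For the last assertion take $\mathbf a_i=\mathbf x_i$. Theorem 5.1 with the one-term schedule $(m)$ gives $s(m)\le2m$, and Theorem 3.2 applies. □

## 6. Discussion and future work

Up to the bound (1.2), exact fit and breakdown lead to the same optimum. Beyond it they separate. For exact data, $m$ outliers need never cost more than $2m$ fitted values. For errors of unknown size the sharp figure is $5m$. In the upper bound, $m$ of these belong to the outliers, and fewer than $4m$ belong to good observations trimmed at the successive levels. Requiring the maximal breakdown point does not increase the constant.

The lower bounds are worst-case statements about the design and the clean responses. The clean samples used in their proofs have errors of very different sizes, so that an outlier relative to one sample is ordinary noise relative to another. By Example 1, an unknown error size is essential. Particular designs may allow smaller constants, as the group medians show for response outliers in a one-way layout.

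Several questions remain. For nonrandomized estimators in networks with flow meters only, our results place the best constant between $1+e$ and 5. The best factor in Theorem 5.4 lies between $5/2$ and 8. Finally, the layered estimator involves exhaustive searches, and we make no claim about its statistical efficiency. It would be useful to identify sparse designs for which a fast and efficient estimator has damage proportional to $m$.
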